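# Polynomial-Time Algorithms for the Radius of Robust Feasibility and for Convex Programs with Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the radius of robust feasibility of a system of convex polynomial constraints can be computed to within $\varepsilon$, in any given range, in time polynomial in the input length and $\log(1/\varepsilon)$. The degree is part of the input, both affine and non-affine data may be uncertain, and no bound on the solutions is needed. We assume that all scenarios in the range are convex, that each uncertainty set is the intersection of a polyhedral cone with a convex body around the origin, and that every nonlinear constraint has an uncertain constant term. Removing polyhedrality would solve strict linear matrix inequalities in polynomial time, and removing the last assumption would solve the square-root sum problem. We also show that, for each fixed degree, a convex polynomial can be minimized subject to convex polynomial constraints in polynomial time, with additive error $\varepsilon$ in the objective and the constraints. This holds even when the optimal value is doubly exponentially large. Solutions are returned as short sums of floating-point vectors.

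**Keywords.** Robust optimization. Convex polynomials. Radius of robust feasibility. Polynomial-time algorithms.

## 1 Introduction

Robust optimization [7] protects a convex program against uncertain data by imposing each constraint for every scenario in a prescribed set. If that set is too large, no point remains feasible. The radius of robust feasibility measures how far the uncertainty sets can be enlarged before this happens.

Goberna, Jeyakumar, Li and Linh [12] studied this radius for convex polynomial constraints. They expressed it through a semidefinite program when the polynomials are SOS-convex and only their affine parts vary, within a Euclidean ball. For general convex polynomials with uncertain non-affine data they obtained an upper bound. They asked for tractable ways to find the radius in that case, and also under ellipsoidal and polytopic uncertainty. Later work gave formulas, bounds and methods for linear [10], convex [9, 17], conic [11] and mixed-integer [18] programs; see the survey [13]. To our knowledge, none of it gives a polynomial-time algorithm for general convex polynomial constraints.

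The obstacle is the size of the solutions. Every solution of Khachiyan's system
$$x_1\ge 2,\qquad x_{i+1}\ge x_i^2\quad (i=1,\dots,n-1) \tag{1}$$
has $x_n\ge 2^{2^{n-1}}$. The usual running-time bounds for the ellipsoid and interior-point methods are therefore exponential. Over a polyhedron this does not happen. Convex quadratics can be minimized over polyhedra in polynomial time [16], and Slot, Steurer and Wiedmer [21] recently proved this for all convex polynomials by establishing a singly exponential solution bound. By (1), no such bound survives the introduction of nonlinear constraints.

In this paper we obtain polynomial-time algorithms without such a bound. All polynomials defining the constraints are assumed convex; this is a promise, since testing it is NP-hard [2].

- Theorem 3.2 approximates the radius, in a given range, for constraints of any degree. The uncertainty sets are intersections of polyhedral cones with convex bodies given by oracles, and nonlinear constraints must have an uncertain constant term. Proposition 3.1 shows what removing these conditions would entail.
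- Corollary 3.1 treats the general model of [12], for any uncertainty set $M$ given by an oracle and size bounds. This answers the question of [12] in the sense of polynomial-time computability. We do not give a semidefinite formula.
- Theorem 4.1 solves convex polynomial programs of fixed degree to additive accuracy in the objective and the constraints, whatever the size of the optimal value. For fixed degree, it extends the algorithm of [21] from linear to convex polynomial constraints, which are then met up to the tolerance.

Several ingredients are known. Discarding constraints along recession directions is classical [4, 6, 19]. Solution bounds for convex polynomial systems, and the idea that huge solutions need not rule out short certificates, go back to Tarasov and Khachiyan [15, 22]. Lemma 2.2 is the structure theorem of [21], proved here for polynomials given only by evaluation. For finitely many explicit constraints, Theorem 3.1 is close to a combination of these ideas.

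Two further steps are needed. The first carries out the recession analysis for infinitely many constraints known only approximately. It relies on a polyhedral approximation with relative error, in the spirit of [8]. The second, used in Section 4, finds the orders of magnitude of all constraints by iterating a contraction. The running time then depends on the radius $R$ of the search region only through $\log\log R$.

Section 2 describes the model and proves three lemmas. Section 3 computes the radius. Section 4 treats optimal values of any size.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_n$ for the unit ball, $\mathbb I_p=[-1,1]^p$, and $\mathbf 1$ for the all-ones vector. The support function, gauge and polar of a convex set $C$ are $\sigma_C$, $\gamma_C$ and $C^\circ$. For a polynomial $g$ we put $g'(w):=\nabla g(0)^Tw$.

We use the Turing model and the terminology of [14]. A rational object is *short* if its encoding length is bounded by a fixed polynomial in the input length. The letter $\kappa$ denotes a short number $\kappa\ge1$ that can be computed in advance and may increase from line to line. We write $u\lesssim v$ for $u\le\kappa v$. Basic solutions of linear programs with short data are short, and nonzero eigenvalues of short positive semidefinite matrices are at least $1/\kappa$. A *floating-point* number or vector has the form $2^ew$, with $w$ rational and the integer $e$ written in binary.

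## 2 Uncertain Convex Polynomial Constraints

For $j\in J=\{1,\dots,q\}$, let $\bar g_j$ be a polynomial on $\mathbb R^n$, let $h_j=(h_j^1,\dots,h_j^p)$ be a vector of polynomials, and let $Z_j\subset\mathbb R^p$. Put
$$g_{j,z}:=\bar g_j+z^Th_j .$$
For $\alpha\in\mathbb R^q_+$, the polynomials $g_{j,z}$ with $z\in\alpha_jZ_j$ are the *scenarios at level* $\alpha$. The robust feasible set is
$$X(\alpha):=\{x\in\mathbb R^n:\ g_{j,z}(x)\le0\ \ \forall z\in\alpha_jZ_j,\ j\in J\}.$$
Constraint $j$ is *linear* if $\bar g_j$ and $h_j$ are affine. We make the following assumptions on the data.

**(A1)** $Z_j=K_j\cap C_j$. Here $K_j=\{z:A_jz\le0\}$ for a given rational matrix $A_j$. The set $C_j$ is closed and convex, satisfies $r\mathbb I_p\subset C_j\subset R\,\mathbb I_p$ for given rationals $r,R>0$, and is given by a weak membership oracle.

**(A2)** The polynomials $\bar g_j$ and $h_j^l$ have degree at most $d$, where $d\ge2$. Their coefficients have a given common denominator and a given bound on the sum of their absolute values. The polynomials can be evaluated exactly at rational points.

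The input length counts $n,p,q,d$ in unary and all other numbers, including tolerances, in binary. Oracle calls count as steps. Polynomials listed by their monomials satisfy (A2). Gradients and Hessians are obtained exactly by interpolation.

For bodies as in (A1), weak membership, approximation of the support function, and weak optimization over $C_j$ or $C_j^\circ$ are polynomially equivalent [14, Chapter 4].

**Definition 2.1 (Radius of robust feasibility [12])** For $\bar\alpha\in\mathbb R^q_+$, let
$$\rho:=\sup\{\alpha\ge0:\ X(\bar\alpha+\alpha\mathbf 1)\ne\emptyset\},$$
with $\rho:=0$ if $X(\bar\alpha)=\emptyset$.

Since $0\in Z_j$, the sets $X(\alpha)$ decrease with $\alpha$. So this agrees with [12, Definition 2.1].

The first lemma lets us use the ellipsoid method with a separation procedure that may overlook violations.

**Lemma 2.1** *Let $\mathcal L$ be a set of rational linear inequalities in $\mathbb R^n$, each of encoding length at most $\varphi$. Suppose that a procedure, given a rational point, either accepts it or returns a member of $\mathcal L$ that it violates. Then, with polynomially many steps and calls in $n+\varphi$, one can find either an accepted point or a finite subset of $\mathcal L$ with no solution.*

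**Proof.** By [14, Theorem 6.4.1], given a separation oracle for a polyhedron defined by inequalities of length at most $\varphi$, one can find a point of the polyhedron or prove it empty in oracle-polynomial time. Run this algorithm with the procedure as its oracle, and stop if a point is accepted. If the algorithm outputs a point, submit that point too.

Suppose nothing is accepted. At every moment, the answers so far are correct for the polyhedron defined by the inequalities returned so far. Hence the time bound applies, and the final output is correct for the final polyhedron. The output cannot be a point, because that point would have been cut off. So this polyhedron is empty. $\square$

For a convex polynomial $g$, let $W(g)$ be the set of $w$ such that $t\mapsto g(tw)$ is affine. The next lemma is [21, Theorem 1.3] in the setting of (A2). Inequality (2) below is a weak form of [1, Lemma 5].

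**Lemma 2.2** *Let $g$ be a convex polynomial given as in (A2).*

*(i) For $w\in W(g)$ we have $g(x+tw)=g(x)+t\,g'(w)$ for all $x,t$. The set $W(g)$ is the common kernel of all Hessians of $g$. In particular, $W(g_1+g_2)=W(g_1)\cap W(g_2)$ for convex $g_1,g_2$.*

*(ii) A short matrix $H\succeq0$ with kernel $W(g)$ can be computed in polynomial time.*

*(iii) $g(x)\ge\|x\|^2/\kappa-\kappa$ for all $x\in W(g)^\perp$.*

**Proof.** (i) By convexity,
$$g(x+tw)\le\tfrac12g(2x)+\tfrac12g(2tw)=\tfrac12g(2x)+\tfrac12g(0)+t\,g'(w).$$
So the convex function $t\mapsto g(x+tw)-t\,g'(w)$ is bounded above on $\mathbb R$, and hence constant. The other claims follow because the Hessians are positive semidefinite.

(ii) Start with $H=0$, and compute a basis of $\ker H$. If all basis vectors lie in $W(g)$, stop. Otherwise take a basis vector $w\notin W(g)$. The polynomial $\psi(y)=w^T\nabla^2g(y)w$ is nonzero at $y=tw$ for some $t\in\{0,\dots,d\}$.

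Replace the coordinates of this point, one at a time, by elements of $\{0,\dots,d\}$, keeping $\psi\neq0$. This is possible because $\psi$ has degree at most $d$ in each variable. Add the Hessian at the resulting point to $H$. The kernel shrinks and still contains $W(g)$, so there are at most $n$ rounds. All points used lie in $\{0,\dots,d\}^n$, so $H$ stays short.

(iii) Fix $x,y$, and let $\chi(t)=(x-y)^T\nabla^2g(y+t(x-y))(x-y)\ge0$. By Markov's inequality for derivatives of polynomials, $\chi\ge\frac12\max_{[0,1]}\chi$ on a subinterval of $[0,1]$ of length $1/(4d^2)$. Therefore
$$g(x)-g(y)-\nabla g(y)^T(x-y)=\int_0^1(1-t)\chi(t)\,dt\ \ge\ \frac{\chi(0)}{64d^4}. \tag{2}$$
If $H=0$, then $W(g)^\perp=\{0\}$ and there is nothing to prove. Otherwise, averaging (2) over the points $y$ used in (ii) gives $g(x)\ge x^THx/\kappa-\kappa(1+\|x\|)$. The bound on the nonzero eigenvalues of $H$ completes the proof. $\square$

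The last lemma finds nearly worst scenarios. It is essential that their length does not depend on the objective $c$. A face of $K_j$ is always specified by the rows of $A_j$ that vanish on it.

**Lemma 2.3** *Let $\varepsilon\in(0,1)$ be rational. There is an integer $\varphi$, polynomially bounded in the input length, with the following property. Given $j$, a face $F$ of $K_j$ and a rational vector $c$, one can compute $z\in F\cap C_j$ of encoding length at most $\varphi$ such that*
$$c^Tz\ge(1-\varepsilon)\,\sigma_{F\cap C_j}(c).$$
*The time is polynomial in the input length and the length of $c$.*

**Proof.** Write $C=C_j$, $\sigma=\sigma_{F\cap C}(c)$ and $\delta=\varepsilon/3$.

For rational $z\ne0$ we have $\gamma_C(z)=\max_{a\in C^\circ}a^Tz\ge\|z\|_\infty/R$. Maximize weakly over $C^\circ$, round the result to a fine grid that does not depend on $z$, and shrink it slightly towards $0$. This gives a short $a(z)\in C^\circ$ with $a(z)^Tz\ge(1-\delta)\gamma_C(z)$. Put $a(0)=0$.

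Compute $m=\max\{c^Tz:z\in F\cap r\mathbb I_p\}$. Then $m\le\sigma\le Rm/r$. If $m=0$, return $0$. Otherwise, for a rational $t$, apply Lemma 2.1 to
$$z\in F,\qquad c^Tz\ge t,\qquad a^Tz\le1\quad(a\in C^\circ\text{ short}).$$
The procedure tests the first two conditions and the single inequality given by $a(z)$. We either learn that $\sigma<t$, or obtain $z\in F$ with $c^Tz\ge t$ and $\gamma_C(z)\le1/(1-\delta)$. Bisection on $[m,2Rm/r]$ yields such a $z$ with $c^Tz\ge(1-\delta)\sigma$.

Let $Q$ be a cell of the grid $\delta r\mathbb Z^p$ containing $z$, and let $\tilde z$ be a vertex of $F\cap Q$ maximizing $c^T\tilde z$. The description of $F\cap Q$ is short, independently of $c$, and hence so is $\tilde z$. Moreover $c^T\tilde z\ge c^Tz$ and $\gamma_C(\tilde z)\le1/(1-\delta)+\delta$. The point $(1-\delta)^2\tilde z$ lies in $F\cap C$ and has value at least $(1-\delta)^3\sigma\ge(1-\varepsilon)\sigma$. $\square$

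## 3 Computing the Radius of Robust Feasibility

We first decide robust feasibility up to a small relative change of level.

**Theorem 3.1 (Approximate robust feasibility)** *Assume (A1) and (A2). Let $\alpha\in\mathbb Q^q_+$, and suppose that all scenarios at level $\alpha$ are convex. Let $\varepsilon\in(0,1)$ and $\eta>0$ be rational. Put $\eta_j=0$ if constraint $j$ is linear, and $\eta_j=\eta$ otherwise. In polynomial time one can produce one of the following.*

*(a) A finite list of scenarios $g$ at level $\alpha$ such that the inequalities $g\le0$ have no common solution.*

*(b) A point*
$$x=x_0+\sum_{k=1}^m2^{e_k}w_k,\qquad m\le n, \tag{3}$$
*with $x_0,w_k,e_k$ short, such that $g_{j,z}(x)\le\eta_j$ for all $j\in J$ and $z\in(1-\varepsilon)\alpha_jZ_j$.*

**Proof.** Replacing $h_j$ by $\alpha_jh_j$, we may assume $\alpha=\mathbf 1$. Put $\delta=\varepsilon/3$ and $\lambda=(1-\delta)^2$.

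Take $\varphi$ from Lemma 2.3 for accuracy $\delta$. Enlarge it to bound the length of all vertices of the polytopes $F\cap r\mathbb I_p$, where $F$ is a face of some $K_j$. Let $Z_j^\varphi$ be the finite set of rational points of $Z_j$ of length at most $\varphi$. Comparing support functions, Lemma 2.3 gives
$$(1-\delta)Z_j\subset\operatorname{conv}Z_j^\varphi. \tag{4}$$

A *state* consists of a set $I\subset J$ and a face $F_j$ of $K_j$ for each $j\in I$. Initially $I=J$ and $F_j=K_j$. To a state we attach two finite families, indexed by the pairs $(j,z)$ with $j\in I$ and $z\in F_j\cap Z_j^\varphi$:
$$\mathcal G=\{g_{j,z}\},\qquad\mathcal G^-=\{g_{j,\lambda z}\}.$$
These families are never listed.

We do list a subfamily $\mathcal S\subset\mathcal G$. For each $j\in I$, it contains $\bar g_j$ and the polynomials $g_{j,z}$, where $z$ runs through a basis of $\operatorname{span}F_j$ made of vertices of $F_j\cap r\mathbb I_p$. Such a basis is found by linear programming. Compute $W=W(\sum_{g\in\mathcal S}g)$ by Lemma 2.2. Both families lie in the span of $\mathcal S$, so
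$$g(x+tw)=g(x)+t\,g'(w)\qquad(g\in\mathcal G\cup\mathcal G^-,\ w\in W). \tag{5}$$

*Step 1: Removing scenarios along recession directions.* If $I=\emptyset$, put $x_0=0$ and go to Step 4. Otherwise apply Lemma 2.1 to the system
$$w\in W,\qquad\sum_{g\in\mathcal S}g'(w)\le-1,\qquad g'(w)\le0\quad(g\in\mathcal G). \tag{6}$$
The procedure checks the first two conditions directly. For each $j\in I$ it then forms
$$s_j=\bar g_j'(w),\qquad c_j=\big((h_j^l)'(w)\big)_{l\le p}.$$
It obtains $z$ from Lemma 2.3 for $F_j$ and $c_j$, and tests $s_j+c_j^Tz\le0$. If (6) is found to be infeasible, go to Step 2.

Suppose instead that $w$ is accepted, and put $\sigma_j=\sigma_{F_j\cap C_j}(c_j)\ge0$. Then $s_j+(1-\delta)\sigma_j\le0$, so $s_j\le0$. We update the state as follows.

- If $s_j<0$, then $g_{j,\lambda z}'(w)\le s_j+\lambda\sigma_j\le\delta s_j<0$ for all $z\in F_j\cap C_j$. We remove $j$ from $I$.
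- If $s_j=0$, then $\sigma_j=0$, so $c_j^Tz\le0$ on $F_j$. We replace $F_j$ by its face $F_j\cap c_j^\perp$, whose vanishing rows are found by linear programming.

Thus every member of the old family $\mathcal G^-$ either has $g'(w)<0$, or has $g'(w)=0$ and belongs to the new family $\mathcal G^-$. We record $w$ and repeat Step 1.

Consider the space of translations that leave every member of $\mathcal G$ invariant. After the update it contains its former value and also $w$. Before the update it did not contain $w$, by the second condition in (6). So at most $n$ directions $w_1,\dots,w_m$ are recorded. The lengths in (6) have a bound that is independent of the state, so all these directions are short.

*Step 2: Bounding the remaining system.* Let $\mathcal T\subset\mathcal G$ consist of $\mathcal S$ and the scenarios returned in the last run of Step 1. If $w\in W$ and $g'(w)\le0$ for all $g\in\mathcal T$, then $\sum_{g\in\mathcal S}g'(w)\ge0$. By Farkas' lemma there are short multipliers $\mu_g\ge0$, with $\mu_g\ge1$ on $\mathcal S$, such that
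$$\hat g:=\sum_{g\in\mathcal T}\mu_gg\qquad\text{satisfies}\qquad\hat g'(w)=0\quad(w\in W).$$
By Lemma 2.2(i) and (5), $W(\hat g)=W$. For $x=u+w$ with $u\in W^\perp$ and $w\in W$, Lemma 2.2(iii) gives
$$\hat g(x)=\hat g(u)\ge\|u\|^2/\kappa-\kappa. \tag{7}$$

Suppose that $g(x)\le0$ for all $g\in\mathcal T$. Then $\|u\|\le\kappa$ by (7), and so $g'(w)=g(x)-g(u)\le\kappa$ for $g\in\mathcal T$. Since $\sum\mu_gg'(w)=0$, it follows that $|g'(w)|\le\kappa$ for $g\in\mathcal S$.

The linear system $\tilde w\in W$, $g'(\tilde w)=g'(w)$ for $g\in\mathcal S$, is solvable and has a short matrix. It therefore has a solution with $\|\tilde w\|\le\kappa$. We have found a short integer $B$ with the following property:

> For every solution $x$ of $\mathcal T$ there is $\tilde x\in B\,\mathbb I_n$ with $g(\tilde x)=g(x)$ for all $g\in\mathcal G$.

*Step 3: Solving the remaining system.* Choose a grid in $B\,\mathbb I_n$ with short mesh, fine enough that, whenever $x\in B\,\mathbb I_n$ and $y$ is a nearest grid point,
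$$0\le g(x)-g(y)-\nabla g(y)^T(x-y)\le\eta\qquad(g\in\mathcal G).$$
This is possible because the Hessians are bounded by $\kappa$ on the box. For linear constraints the middle expression is zero.

Apply Lemma 2.1 to $x\in B\,\mathbb I_n$ together with the inequalities
$$g(y)+\nabla g(y)^T(x-y)\le0\qquad(g\in\mathcal G,\ y\text{ a grid point}).$$
The procedure first checks the box. For each $j\in I$ it then obtains $z$ from Lemma 2.3 for $F_j$ and $c=h_j(x)$. It tests the inequality for $g_{j,z}$ at a grid point nearest to $x$.

If the system is found to be infeasible, output $\mathcal T$ together with the scenarios used. A common solution of this list could be moved into the box by Step 2, where it would satisfy all the returned inequalities. So (a) holds.

If a point $x_0$ is accepted, then
$$\bar g_j(x_0)+(1-\delta)\,\sigma_{F_j\cap C_j}(h_j(x_0))\le\eta_j\qquad(j\in I).$$
The support function is nonnegative, so $x_0$ satisfies the final family $\mathcal G^-$ with tolerances $\eta_j$.

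*Step 4: Restoring the removed scenarios.* There is a polynomially bounded integer $\nu$ such that, for all $k$ and every $g$ in the initial family $\mathcal G^-$,
$$\|w_k\|\le2^\nu,\qquad|g(x)|\le2^\nu(1+\|x\|)^d,\qquad g'(w_k)=0\ \text{ or }\ |g'(w_k)|\ge2^{-\nu}.$$
The last assertion holds because $g'(w_k)$ is a short rational.

Process $k=m,\dots,1$ in this order, starting from $x=x_0$. Suppose that $x$ satisfies the family $\mathcal G^-$ of the state following $w_k$, with tolerances $\eta_j$, and that $1+\|x\|\le2^u$. Put $e_k=2\nu+du$. By (5), passing to $x+2^{e_k}w_k$ leaves the retained scenarios unchanged and makes the removed ones nonpositive. The bound $u$ is replaced by $du+3\nu+1$.

All exponents are thus at most $d^{\,n}$ times a polynomial, so they are short. The final point satisfies $g_{j,\lambda z}(x)\le\eta_j$ for all $j\in J$ and $z\in Z_j^\varphi$. By (4) and $(1-\delta)^3\ge1-\varepsilon$, this gives (b). $\square$

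The additive tolerance disappears under the following condition.

**(A3)** A rational $\beta>0$ is given such that, for every nonlinear constraint $j$, some $z_j\in Z_j$ makes $z_j^Th_j$ a constant polynomial with value at least $\beta$.

**Theorem 3.2 (Radius of robust feasibility in polynomial time)** *Assume (A1)–(A3). Let $\bar\alpha\in\mathbb Q^q_+$ and rationals $\hat\alpha,\varepsilon>0$ be given, and suppose that all scenarios at level $\bar\alpha+\hat\alpha\mathbf 1$ are convex. In polynomial time one can compute rationals $l,u$ with*
$$l\le\min\{\rho,\hat\alpha\}\le u,\qquad u-l\le\varepsilon .$$
*If $l>0$, one also obtains a point of $X(\bar\alpha+l\mathbf 1)$ of the form (3). If $u<\hat\alpha$, one also obtains an infeasible finite list of scenarios at level $\bar\alpha+u\mathbf 1$.*

**Proof.** Start with $[l,u]=[0,\hat\alpha]$. Put $\alpha=(l+u)/2$, $\tau=(u-l)/4$ and $a_j=\bar\alpha_j+\alpha$. Apply Theorem 3.1 at level $a$, with relative accuracy $\tau/(2\max_ja_j)$ and $\eta=\tau\beta/2$. In case (a) we have $\rho\le\alpha$, and we set $u=\alpha$.

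In case (b), the point $x$ satisfies all scenarios at level $a-(\tau/2)\mathbf 1$ with tolerances $\eta_j$. Let $z\in(a_j-\tau)Z_j$. If constraint $j$ is linear, then $g_{j,z}(x)\le0$ at once. Otherwise, convexity of $Z_j$ gives $z+(\tau/2)z_j\in(a_j-\tau/2)Z_j$, so
$$g_{j,z}(x)\le\eta-\tau\beta/2=0 .$$
Thus $x\in X(a-\tau\mathbf 1)$, and we set $l=\alpha-\tau$.

Each round multiplies $u-l$ by at most $3/4$, and the numbers involved remain short. $\square$

We now turn to the general model of [12, Section 2]. Its constraints are
$$\bar g_j(x)+\sum_{l=1}^pv^l\bar g_j^l(x)+a^Tx+b\le0\qquad\forall\,(v,(a,b))\in(\bar\alpha_j+\alpha)(M\times\mathbb B_{n+1}), \tag{8}$$
where $\bar g_j$ and $\bar g_j^l$ are convex polynomials, and $M\subset\mathbb R^p_+$ is compact and convex with $0\in M$. Coordinates that vanish on $M$ may be deleted. No polyhedrality of $M$ is required.

**Corollary 3.1 (Uncertain affine and non-affine data)** *Let the polynomials in (8) satisfy (A2), and let $\bar\alpha$ be rational. Suppose that $\sigma_M$ can be approximated to any accuracy by an oracle. Suppose also that rationals $r,R>0$ are given such that $M\subset[0,R]^p$ and some $v_0\in M$ has all coordinates at least $r$. Then the radius $\rho$ of (8) can be computed to within $\varepsilon$ in polynomial time. If the computed lower bound is positive, one also obtains a short rational point that is robust feasible at that level.*

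**Proof.** Choose a short $\kappa_0\ge1$ bounding $\|(\nabla g(0),g(0))\|$ for all the polynomials $g$ in (8), and write $\omega(x)=\|(x,1)\|$. By convexity, each of these polynomials is at least $-\kappa_0\omega$. Taking $v=0$ in (8) shows that feasibility forces $\bar\alpha_j+\alpha\le\kappa_0$. In particular $\rho\le\kappa_0$.

For $\delta>0$, let $\rho_\delta$ be the radius obtained by replacing $M$ with
$$M_\delta=\mathbb R^p_+\cap(M+\delta\mathbb I_p).$$
The set $M_\delta\times\mathbb B_{n+1}$ satisfies (A1) and (A3), and all its scenarios are convex. Since $M\subset M_\delta$, we have $\rho_\delta\le\rho$.

Conversely, let $x$ be feasible for (8) with $\alpha\ge\varepsilon$, and put $a_j=\bar\alpha_j+\alpha\in[\varepsilon,\kappa_0]$. Apply (8) with $v=a_jv_0$ and $(a,b)=0$, and bound all terms but one from below. This gives
$$|\bar g_j^l(x)|\le\kappa_1\omega(x),\qquad\kappa_1:=\kappa_0+\frac{\kappa_0(1+\kappa_0pR)}{\varepsilon r}.$$
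Take $\delta=\varepsilon/(p\kappa_0\kappa_1)$. Replacing $M$ by $M_\delta$ raises the worst-case value of (8) at $x$ by at most $\kappa_0\delta p\kappa_1\omega(x)=\varepsilon\omega(x)$. Lowering the level by $\varepsilon$ reduces it by at least $\varepsilon\omega(x)$. Hence $\rho_\delta\ge\rho-\varepsilon$. Theorem 3.2 with $\hat\alpha=\kappa_0$ now gives $\rho$ to within $2\varepsilon$, and we rescale $\varepsilon$.

Finally, if a direction $w$ is accepted in Step 1 of Theorem 3.1, then $w\ne0$. The ball in (8) makes every $\sigma_j$ positive, so all constraints are removed at once. Hence $m\le1$, the exponent $e_1$ is polynomially bounded, and the point (3) is a short rational vector. $\square$

**Remark 3.1 (Ellipsoids, polytopes and other uncertainty sets)** Condition (A1) covers centred ellipsoids of any rank, by absorbing a linear map into $h_j$. It covers restricted ellipsoids, by taking $K_j$ to be an orthant. For a rational polytope containing $0$, let $K_j$ be defined by the inequalities active at $0$, and let $C_j$ be defined by the others together with a large box. A polytope containing $0$ and listed by its vertices is handled through weights in a simplex. Two-sided perturbations of nonlinear coefficients are allowed as long as the scenarios remain convex. For linear constraints, (A3) imposes nothing.

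**Example 3.1** Consider
$$2-x_1+b_0\le0,\qquad x_i^2-x_{i+1}+b_i\le0\ \ (1\le i<n),\qquad y^4-1+b_n\le0,$$
for all $b_i\in[-\alpha,\alpha]$. Every robust solution satisfies (1), so it has exponentially many digits. Step 1 finds directions that increase $x_n,x_{n-1},\dots,x_1$ in turn, and removes the first $n$ constraints in reverse order. Only the last constraint remains, and $\rho=1$. Step 4 then returns robust solutions in the form (3).

The two structural conditions of Theorem 3.2 cannot be removed without settling long-standing problems. The *square-root sum problem* asks whether $\sum_i\sqrt{a_i}\ge b$ for given positive integers [3]. The *strict matrix inequality problem* asks whether some combination $A(x)=\sum_ix_iA_i$ of given rational symmetric matrices is positive definite; see [20] for the complexity of semidefinite feasibility. We know of no polynomial-time algorithm for either problem.

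**Proposition 3.1** *(i) Without (A3), distinguishing $\rho=0$ from $\rho=\infty$ is at least as hard as the square-root sum problem, even for convex quadratic constraints.*

*(ii) If $K_j$ may be the positive semidefinite cone, distinguishing $\rho=1$ from $\rho=\infty$ is at least as hard as the strict matrix inequality problem, even for one linear constraint.*

**Proof.** Take $\bar\alpha=0$. The nominal systems below are feasible.

(i) Use the certain constraints $x_i^2-a_i\le0$, and the uncertain constraint $z(b-\sum_ix_i)\le0$ for $z\in\alpha[0,1]$. Then $\rho=\infty$ if $\sum_i\sqrt{a_i}\ge b$, and $\rho=0$ otherwise.

(ii) Use $-1+\operatorname{tr}\big(Y(I-A(x))\big)\le0$ for all $Y\succeq0$ with $\operatorname{tr}Y\le\alpha$. If some $A(x)$ is positive definite, scaling $x$ gives $A(x)\succeq I$, so $\rho=\infty$. Otherwise $\lambda_{\max}(I-A(x))\ge1$ for every $x$, with equality at $x=0$, so $\rho=1$. $\square$

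## 4 Convex Programs with Optimal Values of Any Size

In this section the degree bound $d\ge2$ is fixed, and polynomials are listed by their rational coefficients. We consider
$$(P)\qquad v:=\inf\{f(x):\ g_j(x)\le0,\ j\in J\},$$
where $f$ and the $g_j$ are convex. This includes robust counterparts with convex scenarios whose uncertainty sets are polytopes listed by their vertices.

Theorem 3.1 can test a threshold $f\le t$ in time polynomial in $\log(2+|t|)$. That is not enough, since minimizing $x_n$ subject to (1) gives $v=2^{2^{n-1}}$. We therefore need a test that accepts floating-point thresholds. We first describe how a convex polynomial grows in different directions.

**Lemma 4.1** *Let $N$ be a convex polynomial of degree at most $d$ with $N(0)=0$ and $\nabla N(0)=0$. One can compute rational orthogonal projectors $\Pi_2,\dots,\Pi_d$ in polynomial time such that, for all $x$,*
$$\|\Pi_kx\|^k\lesssim1+N(x)\quad(2\le k\le d),\qquad N(x)\lesssim\sum_{k=2}^d\big(\|\Pi_kx\|^2+\|\Pi_kx\|^k\big). \tag{9}$$

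**Proof.** Let $N_k$ be the homogeneous part of $N$ of degree $k$. For $t\in[0,1]$ we have $0\le N(tx)\le N(x)$. Interpolation in $t$ gives $|N_k(x)|\le c\,N(x)$, with $c$ depending only on $d$. Hence $N(\pm2x)\le c'N(x)$. Convexity then gives
$$N(x\pm y)\le c'\big(N(x)+N(y)\big). \tag{10}$$

Let $V_k=\{x:N_i(x)=0\text{ for all }i>k\}$, so that $V_d=\mathbb R^n$. Suppose that $k\ge2$ and $V_k$ is a subspace with a short basis. On $V_k$, the form $N_k(x)=\lim_{t\to\infty}t^{-k}N(tx)$ is convex. Its zero set $V_{k-1}$ equals $W(N_k|_{V_k})$. By Lemma 2.2, $V_{k-1}$ is a subspace and a short basis for it can be computed. There are at most $d$ such rounds, so all lengths remain polynomial.

Let $\Pi_k$ be the projector onto $V_k\cap V_{k-1}^\perp$. Lemma 2.2 and homogeneity give
$$\|\Pi_kx\|^k\lesssim N_k(x)\qquad(x\in V_k). \tag{11}$$
On $V_k$, the polynomial $N$ has only terms of degrees $2,\dots,k$. Thus
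$$N(\Pi_kx)\lesssim\|\Pi_kx\|^2+\|\Pi_kx\|^k. \tag{12}$$
Since $N$ is invariant along $V_1=W(N)$, the second estimate in (9) follows from (10) and (12).

For the first estimate, let $x_k$ be the projection of $x$ onto $V_k$. By (11),
$$\|\Pi_kx\|^k\lesssim N_k(x_k)\lesssim N(x_k).$$
Since $x_{k-1}=x_k-\Pi_kx$, (10) and (12) then give $1+N(x_{k-1})\lesssim1+N(x_k)$. Downward induction from $x_d=x$ completes the proof. $\square$

In the next proposition all exponents are written in binary, so the running time is polynomial in $\log\log R$.

**Proposition 4.1 (Floating-point right-hand sides)** *Let $g_j$, $j\in J$, be convex polynomials of degree at most $d$ with $g_j(0)=0$. Let $t_j$ be floating-point numbers. Let $b_j\ge\max\{1,|t_j|\}$ and $R\ge1$ be powers of two, and let $\theta\in(0,1)$ be rational. In polynomial time one can do one of the following.*

*(a) Conclude that no $x\in R\,\mathbb I_n$ satisfies $g_j(x)\le t_j$ for all $j$.*

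*(b) Find a sum $x$ of $n$ floating-point vectors with $g_j(x)\le t_j+\theta b_j$ for all $j$.*

**Proof.** Write $g_j=\ell_j+N_j$, where $\ell_j$ is the linear part. Let $\Pi_{jk}$ be the projectors of Lemma 4.1 for $N_j$. For $s\in[1,\infty)^q$, define
$$P(s)=\big\{x\in R\,\mathbb I_n:\ \ell_j(x)\le b_j,\ \ \|\Pi_{jk}x\|_\infty\le s_j^{1/k}\ \ \forall j,k\big\},$$
$$\Phi_j(s)=\max_{x\in P(s)}\big(b_j-\ell_j(x)\big).$$
Since $0\in P(s)$, we have $\Phi_j(s)\ge b_j\ge1$. The number $s_j$ is a guess for the order of magnitude of constraint $j$. The number $\Phi_j(s)$ is the largest slack that its linear part can supply under that guess.

*Step 1: Finding consistent magnitudes.* Suppose $s\le cs'$ with $c\ge1$. Since every $k$ is at least $2$, we have $P(s)\subset c^{1/2}P(s')$, and hence $\Phi(s)\le c^{1/2}\Phi(s')$. So $\Phi$ contracts Thompson's metric [24],
$$D(s,s')=\max_j|\log_2(s_j/s_j')|,$$
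by the factor $1/2$.

We can evaluate $\Phi$ within a factor $\kappa$ that does not depend on $s$. As in [23], the point is that only the right-hand sides are large. After rounding them to powers of two, $P(s)$ has the form $\{x:a_i^Tx\le\beta_i\}$, with short $a_i$ and $\beta_i\ge1$. For a short $c\ne0$, linear programming finds the least $\tau$ among the $\beta_i$ such that
$$c\in\operatorname{cone}\{a_i:\beta_i\le\tau\}.$$
Short multipliers show that $\max_{P(s)}c^Tx\lesssim\tau$. Conversely, by Farkas' lemma there is a short $w$ with $c^Tw=1$ and $a_i^Tw\le0$ whenever $\beta_i<\tau$. Then $\tau w/\kappa\in P(s)$, so the maximum is at least $\tau/\kappa$.

Start from $s^0=\mathbf 1$. Let $s^{i+1}$ be a vector of powers of two, each at least $1$, within a factor $\kappa$ of $\Phi(s^i)$. Then
$$D(s^{i+1},s^i)\le2\log_2\kappa+\tfrac12D(s^i,s^{i-1}).$$
Since $\Phi_j(s)\lesssim b_j+R$, all exponents are short, and so is a bound on $D(s^1,s^0)$. After polynomially many iterations we obtain $s$ with
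$$s_j\lesssim\Phi_j(s)\lesssim s_j\qquad(j\in J). \tag{13}$$
In particular, $b_j\lesssim s_j$.

*Step 2: Every solution lies in $\kappa P(s)$.* Let $x\in R\,\mathbb I_n$ satisfy $g_j(x)\le t_j$ for all $j$. Then $0\le N_j(x)\le b_j-\ell_j(x)$. Put
$$c=\max\Big\{1,\ \max_j\frac{b_j-\ell_j(x)}{s_j}\Big\}.$$
By (9), $\|\Pi_{jk}x\|\lesssim(cs_j)^{1/k}\le c^{1/2}s_j^{1/k}$, so $x\in\kappa c^{1/2}P(s)$. By (13),
$$b_j-\ell_j(x)\lesssim c^{1/2}\Phi_j(s)\lesssim c^{1/2}s_j .$$
Thus $c\lesssim c^{1/2}$, which gives $c\lesssim1$ and $x\in\kappa P(s)$.

*Step 3: A margin at every scale.* Let $\hat x\in P(s)$ be the average of $q$ points attaining $\Phi_1(s),\dots,\Phi_q(s)$. Each function $b_j-\ell_j$ is nonnegative on $P(s)$, so $b_j-\ell_j(\hat x)\ge\Phi_j(s)/q$. By (9) and (13), for $0<\tau\le1$,
$$g_j(\tau\hat x)\le\tau b_j-\tau s_j/\kappa+\kappa\tau^2s_j .$$
A suitable short $\tau$ therefore gives $g_j(\tau\hat x)\le b_j-\delta_0s_j$ for all $j$, with $\delta_0>0$ short.

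If $x$ is a solution as in Step 2, put $x^*=(1-\theta/2)x+(\theta/2)\tau\hat x$. By convexity and $b_j-t_j\le2b_j$,
$$x^*\in\kappa P(s),\qquad g_j(x^*)\le t_j+\theta b_j-\delta s_j\quad(j\in J), \tag{14}$$
where $\delta=\theta\delta_0/2$. The algorithm needs only the existence of $x^*$.

*Step 4: Rescaling.* Consider the symmetric polytope
$$P'=\big\{x\in R\,\mathbb I_n:\ |\ell_j(x)|\le s_j,\ \ \|\Pi_{jk}x\|_\infty\le s_j^{1/k}\ \ \forall j,k\big\}.$$
By (13), $P(s)\subset\kappa P'$. Round the widths defining $P'$ up to powers of two. Scan the normals in order of increasing width, keeping each one that is independent of those already kept. This yields a basis $a_1,\dots,a_n$ with widths $2^{f_1},\dots,2^{f_n}$.

Let $u_1,\dots,u_n$ be the dual basis, and put
$$x(y)=\sum_{i=1}^n2^{f_i}y_iu_i .$$
Every normal is a short combination of kept normals whose widths do not exceed its own. Therefore $P'\subset x(\mathbb I_n)\subset\kappa P'$.

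Define the convex polynomials
$$G_j(y)=\frac{g_j(x(y))-t_j-\theta b_j}{s_j}.$$
By (9), $|G_j|\lesssim1$ on $\mathbb I_n$. As the degree is fixed, all coefficients of $G_j$ are $\lesssim1$ in absolute value. Each nonconstant coefficient is a computable floating-point number. The constant coefficient is a sum of two such numbers, both $\lesssim1$ in absolute value. By discarding tiny coefficients, we can thus evaluate $G=\max_jG_j$ to any absolute accuracy in polynomial time.

A convex function with such an oracle can be weakly minimized over a cube in polynomial time [14, Theorem 4.3.13]. If a solution exists in $R\,\mathbb I_n$, then (14) gives $G\le-\delta$ at a point of $\kappa\mathbb I_n$. Minimize $G$ over $(\kappa+1)\mathbb I_n$, and evaluate it at the resulting point $y$, both to accuracy $\delta/4$. If the computed value is at most $-\delta/4$, then $G(y)\le0$ and $x(y)$ satisfies (b). Otherwise (a) holds. $\square$

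**Theorem 4.1 (Convex polynomial programming in polynomial time)** *Fix $d$. Given convex rational polynomials $f,g_1,\dots,g_q$ of degree at most $d$ and a rational $\varepsilon\in(0,1)$, one can do one of the following in polynomial time.*

*(a) Conclude that $(P)$ is infeasible.*

*(b) Conclude that $f$ is unbounded below on $\{x:g_j(x)\le\varepsilon,\ j\in J\}$.*

*(c) Find a sum $x$ of $n$ floating-point vectors such that $g_j(x)\le\varepsilon$ for all $j$ and $f(x)\le v+\varepsilon$. Here $v=+\infty$ if $(P)$ is infeasible.*

**Proof.** We may assume $f(0)=0$. Run the algorithm of Theorem 3.1 on the certain constraints $f\le0$ and $g_j\le0$, with $\eta=\varepsilon$.

Suppose first that Step 1 removes $f$. An infeasible list produced in Step 3 then involves only the $g_j$, which gives (a). Otherwise Step 4 applies. There we may take an arbitrarily large multiple of the direction that removed $f$, provided the later multiples are increased accordingly. The directions added later leave $f$ unchanged. This gives (b).

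Suppose next that $f$ is not removed. Then (7) shows that $\mu_0f+\sum_j\mu_jg_j\ge-\kappa$ on $\mathbb R^n$, with $\mu_0\ge1$ and $\mu_j\ge0$. Hence $v\ge-B$ for a short integer $B\ge1$.

We use the following standard bound [5]. A nonempty set defined by $q$ polynomial inequalities of degree at most $d$, with integer coefficients of at most $\tau$ bits, contains a point of norm at most $2^{(\tau+q)d^{O(n)}}$. So there is a short integer $E\ge1$ such that, if $(P)$ is feasible, some feasible point has $f\le2^E$.

Let $b\ge1$ be a short power of two bounding all $|g_j(0)|$. Put $\theta=\varepsilon/(6\max\{b,B\})$, and let $k$ be the least integer with $2^{-k}\le\theta$. Consider the ordered set of thresholds
$$\big(2^{-k}\mathbb Z\cap[-B,1]\big)\ \cup\ \big\{2^e(1+i2^{-k}):\ 0\le e<E,\ 1\le i\le2^k\big\}.$$
Its elements can be indexed by short integers. Consecutive elements $t<t'$ satisfy $t'-t\le\theta\max\{1,|t|\}$.

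The bound from [5] also gives $R=2^{E'}$, with $E'$ short, such that for each threshold $t$ the system $f\le t$, $g_j\le0$ has a solution in $R\,\mathbb I_n$ whenever it has one at all. Apply Proposition 4.1 to this system, after moving the constant terms to the right. We either learn that the system is infeasible, so that $v\ge t$, or obtain $x$ with
$$g_j(x)\le\theta b,\qquad f(x)\le t+2\theta\max\{1,|t|\}.$$

If the first outcome occurs for $t=2^E$, then (a) holds. Otherwise bisection yields consecutive thresholds $t<t'$, with $v\ge t$, and a point $x$ obtained for $t'$. This point satisfies
$$g_j(x)\le\theta b,\qquad f(x)\le t+5\theta\max\{1,|t|\}.$$
If $t\le B$, then $x$ satisfies (c). If $t>B$, take $\tilde x=(1-5\theta)x$. Convexity gives
$$f(\tilde x)\le(1-5\theta)(1+5\theta)t\le v,\qquad g_j(\tilde x)\le\theta b+5\theta b\le\varepsilon .$$
So $\tilde x$ satisfies (c). $\square$

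**Future work:** Theorem 4.1 is proved only for fixed degree and finitely many constraints. It remains open whether it extends to the polynomials and uncertainty sets allowed in Theorem 3.1. Our algorithms rely on the ellipsoid method and are not meant for implementation as they stand. It would be useful to know whether the scaling of Proposition 4.1 can serve as a preprocessing step for interior-point methods.
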